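# Ideal-observer scaling of frequency resolution through the spike count of a critical random neural network

Claude

*Autonomous unpublished manuscript*

*Short title:* Frequency decoding in a critical random network

## Abstract

**The timing of phase-locked action potentials carries precise information about frequency. An ideal observer of $M$ nerve fibers over $L$ cycles finds a tone's period with an error of order $(ML^3)^{-1/2}$, whereas the random delay-and-coincidence network of Reichenbach and Hudspeth improves only as $L^{-1/2}$. Can random wiring and delays of about one period achieve the ideal scaling? We prove that they can, for bounded independent jitter, cycle-by-cycle input, synapses that occasionally fail, and neurons whose spikes are locked to their input. A sparse network whose delay density is exponential is critical at one period. Within a distance of order $1/L$ from that period, the total spike count of $N\gtrsim L^3$ neurons yields an error of order $(ML^3)^{-1/2}+N^{-1/2}$. This order is the best possible for readouts that are not calibrated to the individual wiring. Two opposed networks also tolerate skipped cycles if $M\gg L$. The ideal scaling costs of order $ML^3$ internal spike transmissions, and no machine built from noisy timers can achieve it with fewer events. Finally, for one input fiber and weak spontaneous firing, the count achieves this scaling only if the network's gain is exponential in the input interval and critical.**

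## Author Summary

Auditory-nerve fibers fire in step with a low-pitched tone. The best estimate of the tone's frequency compares spikes that lie many cycles apart, which seems to call for very long neural delays or carefully designed circuits.

We show mathematically that neither is required, at least for simple model neurons and sharply timed input. In a randomly wired network each spike can trigger further spikes one cycle later. If the number of connections varies exponentially with their delay, the timing errors of the intermediate cycles cancel in the resulting cascades. For tones near the frequency at which cascades neither grow nor shrink, a downstream observer need only count spikes to approach the precision that the input allows.

## Introduction

Phase locking provides the brain with a temporal code for frequency. Siebert showed that the threshold of an ideal observer of this code falls as the power $-3/2$ of the tone's duration [1], and Heinz, Colburn, and Carney extended his analysis to a computational model of the auditory nerve [2]. The steep dependence stems from comparisons between distant spikes. An observer that treats successive interspike intervals as independent measurements obtains only the power $-1/2$ [3].

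The classical neural mechanism for measuring intervals combines delay lines with coincidence detectors [4]. Evidence for long delay lines is scarce, which has motivated synthetic delays [5]. Other proposals include recurrent timing nets [6] and neuronal phase-locked loops [7,8]. These circuits are wired for their purpose, and we know of no proof that any of them attains the ideal scaling.

Reichenbach and Hudspeth asked what can be achieved without such design [9]. They studied a sparse random network with delays of about one period, in which a neuron fires when an internal spike coincides with a phase-locked external one. Analytical approximations and simulations gave a threshold that falls as $L^{-1/2}$ with the number $L$ of cycles. They noted that this is slower than the Fourier law $L^{-1}$ and left open how much other readouts could gain.

Here we prove that a network of this kind can attain the ideal law $L^{-3/2}$ near its critical period, with its total spike count as the readout. We also determine, up to constant factors, how many neurons and spike transmissions this requires. Criticality is known to benefit the coding of stimulus intensity [10], although a finite observation time can shift the optimum away from it [11]. For frequency we find that criticality helps only in combination with one particular dependence on delay.

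## Results

A tone of period $T$ lasts $L\ge2$ cycles and drives $M$ fibers. In cycle $n$, fiber $f$ fires with probability $p$, at the time $u_{fn}=nT+\xi_{fn}$. The jitters $\xi_{fn}$ are independent, symmetric, and bounded by $w$. Their standard deviation is $s$ and their Fisher information is $J$ (Methods).

Each of $N$ neurons listens to one randomly chosen fiber. An ordered pair of distinct neurons is connected, with a delay in $dt$, with probability $g(t)\,dt/N$. The density $g$ vanishes outside $[t_{\min},t_{\max}]$, and $C=\int g$ is the connectivity. The wiring remains fixed throughout the tone.

A neuron can fire only at the moment of an external spike. It does so spontaneously with probability $\epsilon=\beta/L^2$, in which $0<\beta\le1$, and we call such a spike a *seed*. It can also be triggered by an internal spike. One that is due a time $y$ before the external spike succeeds with probability $q(y)$. The function $q$ vanishes outside the coincidence window $[0,\tau]$ and never exceeds a constant $q_0<1$. The network's *gain* for an input interval $x$ is therefore

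$$B(x)=\int_0^\tau g(x-y)\,q(y)\,dy. \tag{1}$$

We consider a band of periods for which

$$2w<t_{\min},\qquad t_{\max}<2T-2w-\tau, \tag{2}$$

$$t_{\min}\le T-2w-\tau,\qquad T+2w\le t_{\max}. \tag{3}$$

By Equation 2 a spike can act only in the next cycle, and by Equation 3 the delays cover all possible input intervals. Such a band exists around any period greater than $4w+\tau$.

What limits the resolution? As is usual in detection theory, we assign to a readout $R$ the threshold $\Delta T=\mathrm{sd}(R)/|d\,\mathbb ER/dT|$. We compare the random network with the much larger class of *timer machines*. These may have any wiring and unlimited logic and memory, but every time interval that they generate is noisy, with a relative precision measured by a constant $\mathcal J$ (Methods). Let $E$ be the mean number of events, that is, of external spikes and generated intervals.

**Theorem 1.** *(a) Every bounded readout of a timer machine obeys*

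$$\Delta T^2\ge\frac{12}{pJML(L^2-1)}+\frac{T^2}{\mathcal JE}. \tag{4}$$

*(b) Let $g$ be positive and continuously differentiable on $[t_{\min},t_{\max}]$, let $N\ge2C$, and let $T$ lie inside the band. Every function of the record of which neurons fire in which cycles obeys*

$$\Delta T^2\ge\max\left\{\frac{12}{pJML(L^2-1)},\ \frac1{2N\int g'^2/g}\right\}, \tag{5}$$

*when the mean and standard deviation include the randomness of the wiring.*

The first term in each bound is the classical Cramér–Rao limit of the ideal observer. The second term in Equation 4 follows from a rescaling of time, as do the kinetic and clock uncertainty relations [12–14]. Part (b) concerns readouts that have not been calibrated to an individual network. Both parts also bound the mean error of an estimate (Methods).

How might a random network approach these limits? Choose a period $T_0$ inside the band and a slope $\kappa\ne0$ of either sign, and let

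$$g(t)=\frac{e^{\kappa(t-T_0)}}{p\int_0^\tau q(y)e^{-\kappa y}dy}\quad\text{on }[t_{\min},t_{\max}],\qquad\text{so that}\qquad B(x)=\frac1p\,e^{\kappa(x-T_0)} \tag{6}$$

for every possible input interval. Consider a single fiber that fires at times $u_1,\dots,u_L$. If connections were never reused and cascades never met, a seed in cycle $m$ would on average have

$$\prod_{k=m+1}^nB(u_k-u_{k-1})=e^{\kappa[u_n-u_m-(n-m)T_0]} \tag{7}$$

descendants in cycle $n$. The intermediate spike times cancel, so a cascade acts as a delay line that spans $n-m$ cycles. At $T=T_0$ the network is critical and cascades of all lengths contribute comparably. To first order in $\kappa$, the total count then varies with

$$\sum_{m<n}(u_n-u_m)=\sum_n(2n-L-1)\,u_n, \tag{8}$$

which is proportional to the least-squares estimate of the period. Kay obtained the corresponding frequency estimate by giving successive phase differences parabolic weights [15]. Here the cascades generate those weights themselves.

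In the actual network cascades do meet, and they revisit the same connections. Our main result shows that the mechanism survives down to the smallest order of network size that Theorem 1 permits. Let $S$ be the total number of spikes. Call the periods in the band with $|\kappa(T-T_0)|\le1/L$ the *critical window*, and set

$$\Delta=\frac1{\sqrt{ML^3}}+\frac1{|\kappa|\sqrt{\beta N}}. \tag{9}$$

The constants $K_0$ and $K$ below are independent of $L$, $M$, $N$, and $\beta$, and are uniform for $0<|\kappa|\le\kappa_0$.

**Theorem 2.** *Let $p=1$, let the delays follow Equation 6, and let $N\ge K_0L^3$. There is a monotone function $\hat T$ of the count $S$, independent of the realized wiring, such that throughout the critical window*

$$\mathbb E|\hat T-T|\le K\Delta. \tag{10}$$

*The mean number of internal spike transmissions is at most $K\beta N$.*

*Suppose further that $\kappa$ is fixed and $L\to\infty$, with $\beta\to0$, $\beta N/(ML^3)\to\infty$, and $L(T-T_0)\to0$. Then $\sqrt{ML^3}\,(\hat T-T)$ converges in distribution to a centered Gaussian of variance $12s_\kappa^2$, in which*

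$$s_\kappa^2=\frac{\mathbb E\sinh^2\kappa\xi+3\,\mathrm{Var}(\cosh\kappa\xi)}{\kappa^2(\mathbb E\cosh\kappa\xi)^2}. \tag{11}$$

For exponential delays $\int g'^2/g=\kappa^2C$. At fixed $\kappa$ and $\beta=1$, Equation 10 therefore matches both terms of Equation 5. **The best uncalibrated readout has an error of order $(ML^3)^{-1/2}+N^{-1/2}$, and the spike count attains it.** In particular, of order $ML^3$ neurons are necessary and sufficient for the ideal scaling. The network then uses of order $ML^3$ transmissions, which by Equation 4 is the least possible order for any timer machine.

The constant can be nearly ideal as well. The limiting variance exceeds the Cramér–Rao value by the factor $Js_\kappa^2$, which tends to $Js^2$ as $\kappa\to0$. For Gaussian jitter that is smoothly cut off far in its tails, $Js^2$ is close to one.

The critical window narrows as the tone lengthens, but a shallow slope widens it again. With $\kappa$ of order $1/L$ the window covers the entire band, and Equation 10 gives the ideal scaling for $N$ of order $ML^5$.

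What happens when fibers skip cycles? The number of external spikes then fluctuates and perturbs the gain. Two networks with opposite slopes experience the same perturbation but respond oppositely to the period, so their counts can be compared directly.

**Theorem 3.** *Let $0<p\le1$ and $\kappa>0$. Let two networks with slopes $\kappa$ and $-\kappa$ share the same fibers and the same $T_0$, $\beta$, and $N\ge K_0L^3$. For $T\ne T_0$ in the critical window, their counts obey*

$$\mathbb P\big[\operatorname{sign}(S_+-S_-)\ne\operatorname{sign}(T-T_0)\big]\le\frac{K\Delta}{|T-T_0|}+\frac{K(1-p)L}{M}. \tag{12}$$

When $M\gg L$, the more active network thus reveals on which side of $T_0$ the period lies, with a resolution of order $\Delta$ and without any stored threshold.

Could another delay distribution serve equally well? Take one fiber that fires in every cycle and any bounded $g$ that satisfies Equation 2. In the limit of weak seeding, $\epsilon\to0$ and $N\epsilon\to\infty$ at fixed $L$, the normalized count $S/(N\epsilon)$ converges to

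$$\Phi=\sum_{1\le m\le n\le L}\ \prod_{k=m+1}^nB(u_k-u_{k-1}). \tag{13}$$

**Theorem 4.** *Fix $T$ and a gain $B$ that is positive and continuously differentiable near $[T-2w,T+2w]$ and is not constant on that interval. As $L\to\infty$, the threshold of $\Phi$ is*

1. *of order $L^{-3/2}$ if $B(x)=e^{\kappa(x-T)}$ on the interval for some $\kappa$;*
2. *of order $L^{-1}$ if $B(x)=\rho\,e^{\kappa(x-T)}$ on the interval with $\rho>1$;*
3. *at least of order $L^{-1/2}$ in every other case.*

## Discussion

Long delay lines, designed wiring, and learned readout weights are all unnecessary for the ideal scaling of frequency resolution. Theorem 4 also locates the ideal law, the Fourier law, and the square-root law within one family of networks. Criticality alone does not suffice: unless the gain is exponential, the jitter accumulates along a cascade instead of cancelling.

Theorem 1 gives the square-root law a second interpretation. A circuit that generates events at a bounded rate has $E$ at most proportional to $L$. However it is organized, its threshold for long tones cannot fall faster than $L^{-1/2}$. The shallower improvement of human thresholds at long durations [16] might therefore reflect internal timing noise. We have not tested this against data.

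Our neurons follow the rule that Reichenbach and Hudspeth use in their analytical treatment, in which a spike occurs at the time of the external input. Their simulations also let two internal spikes trigger a neuron, which our proofs do not cover. We have further replaced their onset volley by rare seeds, bounded the jitter, and allowed synapses to fail. Weak phase locking and untimed background spikes remain to be treated. Our cost omits the distribution of external spikes to the neurons, and a readout calibrated to one network might need fewer neurons than Equation 5 indicates. We have not optimized the constants, so the theorems do not establish that a biological nucleus is large enough.

The mechanism has a distinctive signature. Activity is sparse, and the response of the population changes monotonically with frequency instead of peaking. Near the critical frequency, the relative slope of this response grows in proportion to the tone's duration.

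## Methods

The jitter density $\varphi$ is even and continuously differentiable on the real line, positive on $(-w,w)$, and zero elsewhere, with $J=\int\varphi'^2/\varphi<\infty$. The indicator $I_{fn}$ equals one if fiber $f$ fires in cycle $n$. All indicators, jitters, uniform fiber choices, connections, and seeding decisions are independent. Given these, different transmissions succeed independently. We assume $\int q>0$. Expectations include the wiring. The positive constants $c$, $K$, and $K_0$ may depend on $\varphi$, $p$, $q$, $\kappa_0$, the band, and the range of delays, and $c$ and $K$ may change from line to line.

A timer machine is at rest before the first external spike. It observes the order and identity of events, which are external spikes and expirations of its timers. After each event it may start new timers, on the basis of its observations and of private random numbers. Each duration is drawn afresh from a distribution of the machine's choice. The logarithm of the duration must have an absolutely continuous density $h$ with $\int h'^2/h\le\mathcal J$. Log-normal durations with logarithmic standard deviation $\eta$, for example, have the value $\eta^{-2}$. We take $\mathcal J\ge w^2J$. The number of timers has a finite cap that does not enter the bound. A readout is a function of the observations and the random numbers.

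The random network can be realized as such a machine. Let a transmission fail with probability $1-q_0$. Otherwise it takes its nominal delay plus a latency $\zeta$, and then primes its target for a time $\zeta'$. Let $\zeta$ and $\zeta'$ be independent, with smooth densities of finite Fisher information supported in $[\tau/4,\tau/2]$. Then $q(y)=q_0\,\mathbb P(\zeta\le y\le\zeta+\zeta')$, and each transmission uses at most two timers.

To convert a bound on thresholds into one on errors, suppose that $\Delta T\ge d$ for every readout throughout an interval of length $d$. Apply this to the indicator that an estimate exceeds the interval's midpoint. Its mean changes by at most $1/2$ across the interval. At one endpoint the estimate thus errs by at least $d/2$ with probability at least $1/4$, and its mean error there is at least $d/8$.

## Supplementary Methods

### Lower bounds on the resolution

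**Proof of Theorem 1a.** A common shift of the external spikes preserves the order of events. We may therefore place them at $(n-\bar n)T+\xi_{fn}$, with $\bar n=(L+1)/2$. Let $\mu(T,y)$ be the mean readout when all jitters and timer durations are multiplied by $e^y$. A common dilation also preserves the order, so $\mu(T,y)=\mu(Te^{-y},0)$.

Given the indicators and the private random numbers, the joint density of the spike times and logarithmic durations is a finite product of conditional densities. Each is differentiable in $L^1$ under these shifts and dilations. Writing $\mu'=d\,\mathbb ER/dT$ and $\psi=-\varphi'/\varphi$, we obtain

$$\mu'=\mathbb E[RV_1],\qquad -T\mu'=\mathbb E[RV_2], \tag{S1}$$

$$V_1=\sum_{f,n}I_{fn}(n-\bar n)\psi(\xi_{fn}),\qquad V_2=\sum_{f,n}I_{fn}\big[\xi_{fn}\psi(\xi_{fn})-1\big]-\sum_{\text{timers}}\frac{h'}{h}.$$

Both variables have mean zero. Given the input, the timer terms are martingale differences with conditional variances of at most $\mathcal J$. Moreover $\mathbb E(\xi\psi-1)^2=\mathbb E\xi^2\psi^2-1\le w^2J$. Hence

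$$\mathbb EV_1^2=\frac{pJML(L^2-1)}{12},\qquad \mathbb EV_2^2\le\mathcal JE.$$

Because $\sum_n(n-\bar n)=0$, we also have $\mathbb EV_1V_2=0$. Bessel's inequality gives $\mathrm{Var}\,R\ge\mu'^2/\mathbb EV_1^2+T^2\mu'^2/\mathbb EV_2^2$, which is Equation 4. ∎

**Proof of Theorem 1b.** The first bound follows from $V_1$ alone. For the second, observe that the argument of $q$ in a transmission with delay $t_{ij}$ is a difference of two jitters minus the offset $t_{ij}-T$. The law of the firing record thus depends on $T$ only through the offsets that lie in $[-2w-\tau,2w]$.

Each ordered pair independently has such an offset $y$ with density $g(T+y)/N$, or has none. With integrals over this range, the Fisher information of one pair is

$$\frac1N\int\frac{g'^2}{g}+\frac{(\int g')^2/N^2}{1-\int g/N}\le\frac2N\int\frac{g'^2}g,$$

by the Cauchy–Schwarz inequality and $N\ge2C$. There are fewer than $N^2$ pairs, so the Cramér–Rao inequality gives the claim. ∎

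### Computation of the spike count for fixed wiring

In this section we condition on the input and use only Equation 2, with an arbitrary bounded $g$. Define the $M\times M$ matrices

$$P_n(f,f')=\frac1M\,I_{f'n}\,B(u_{f'n}-u_{f,n-1})$$

and the recursion

$$a_{f1}=\epsilon I_{f1},\qquad a_{f'n}=1-(1-\epsilon I_{f'n})\exp\Big[-\sum_fa_{f,n-1}P_n(f,f')\Big],\qquad G=\frac NM\sum_{f,n}a_{fn}. \tag{S2}$$

**Lemma.** *Suppose that all entries of $MP_{m+1}\cdots P_n$ are at most $A\ge1$ whenever $m<n$. If $N\ge C$ and $N\ge4A^2L^3/(1-q_0)$, then*

$$\mathbb E|S-G|\le KL\sqrt{\beta N}, \tag{S3}$$

*and the mean number of transmissions is at most $K\beta N$. Here $K$ depends only on $A$, $q_0$, and an upper bound for $C$.*

The proof adapts the tree-graph bounds of percolation theory [17] and the encoding of walks by their first traversals [18].

**Proof.** A *site* $(i,n)$ is a neuron in a given cycle. An *arc* from $(i,n-1)$ to $(j,n)$ is *open* if a spike at the first site would trigger the second. Given the neurons' fibers $f_i$ and $f_j$, this has probability $MP_n(f_i,f_j)/N$. A path of arcs is *live* if it begins at a seed and all its arcs are open. It is *simple* if it visits no neuron twice. Paths without arcs are allowed. A site fires exactly when a live path ends there.

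Let $x_{in}$ indicate that a live simple path ends at $(i,n)$. Put $S'=\sum x_{in}$ and $W=S-S'$.

We bound expected numbers of configurations by building them piece by piece. The *weight* of a piece is its conditional probability of being open, summed over the choices of any neurons that are new to the configuration. Three bounds hold, whatever the fibers and delays in the earlier pieces:

- A segment of given length that leads from a given site through new neurons has weight at most $A$. Indeed, the new fibers are independent and uniform, so the weight is at most a row sum of $P_{m+1}\cdots P_n$.
- An arc between two given sites, on an ordered pair of neurons not yet used, has weight at most $A/N$. A *bridge* between two given sites, through new neurons and on unused pairs, thus has weight at most $A^2/N$.
- An arc on a pair that has been used only in other cycles has weight at most $q_0$.

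In particular, the mean number of live simple paths that end in a given cycle is at most $A\epsilon NL$.

*Step 1: paths that revisit a neuron.* Follow a live path that is not simple. Call an arc *repeated* if its ordered pair occurs earlier on the path. The path decomposes as

$$\text{loop}_1,\ \text{replay}_1,\ \dots,\ \text{loop}_k,\ \text{replay}_k,\ \text{final segment},\qquad k\ge1.$$

A loop consists of unrepeated arcs and passes through new neurons until it reaches a neuron visited before, which we call a *junction*. A replay consists of repeated arcs. The final segment passes through new neurons. Replays and the final segment may be empty.

The seed has total weight at most $\epsilon NL$ and the final segment at most $AL$. Given its starting site, a loop has at most $L$ possible lengths and $L$ possible junctions, and hence weight at most $A^2L^2/N$.

Let $\Gamma_l$ be the directed graph on neurons formed by the first $l$ loops. In $\Gamma_1$ each neuron has exactly one outgoing edge. The first replay is therefore determined by its length and has total weight at most $1/(1-q_0)$.

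For $l\ge2$ we retain only the *tail* of replay $l$, the part after its last visit to one of the first $l$ junctions. Delete from $\Gamma_l$ the edges that enter junctions. There are at most $2l$ of these: $l$ that close loops and at most $l$ by which junctions were first reached. The remaining edges all lead to first visits, so they form a forest in which the junctions are roots. Every neuron has an outgoing edge in $\Gamma_l$, so the forest has at most $2l$ leaves, and hence at most $2l$ neurons at each depth. A tail descends from a root of this forest. Given its final cycle, its total weight is thus at most $2l/(1-q_0)$.

The final cycles of replays $2,\dots,k$ increase strictly and can be chosen in at most $L^{k-1}/(k-1)!$ ways. The retained arcs lie in distinct cycles, and the retained pieces determine the path's last site. Therefore

$$\mathbb EW\le A\epsilon NL^2\sum_{k\ge1}\left(\frac{A^2L^2}{(1-q_0)N}\right)^k2^{k-1}k!\,\frac{L^{k-1}}{(k-1)!}\le K\beta L^2. \tag{S4}$$

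The series converges because $2A^2L^3/[(1-q_0)N]\le1/2$.

*Step 2: pairs of paths that meet.* Let $\Omega$ be the mean number of ordered pairs $(\pi,\pi')$ of live simple paths that end in a given cycle and share a neuron. Fix $\pi$. A *run* of $\pi'$ is a maximal stretch, possibly a single site, along which it follows consecutive neurons of $\pi$. Successive runs are joined by bridges.

A run that is simultaneous with $\pi$ is determined by its position and length, which gives at most $L^2$ choices. A run that is shifted in time has at most $L^2$ choices of position and shift, and each of its arcs has weight at most $q_0$. The total weight of a run is thus at most $2L^2/(1-q_0)$. A run together with the preceding bridge has weight at most $1/2$.

If $\pi'$ starts at the seed of $\pi$, its first run has weight at most $L$. Otherwise its own seed and the approach to its first run have weight at most $A^2\epsilon L$. The segment after the last run has a prescribed length and weight at most $A$. Summing over the number of runs,

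$$\Omega\le A\epsilon NL\left(L+A^2\epsilon L\,\frac{2L^2}{1-q_0}\right)2A\le K\beta N. \tag{S5}$$

*Step 3: fluctuations.* The van den Berg–Kesten–Reimer inequality [19] states that, in a finite product probability space, the probability that two events are guaranteed by disjoint sets of coordinates is at most the product of their probabilities.

Assign one coordinate to each neuron. It records the neuron's fiber, its seeds, and which of its outgoing arcs would be open for each possible fiber of the target. These coordinates are independent and take finitely many values. Whether a path is live depends only on the coordinates of its neurons.

Consider two events of the form $\{x_{in}=1,\ f_i=f\}$. If both occur, either disjoint coordinates guarantee them or two live simple paths that witness them meet. Their covariance is therefore at most the mean number of such meeting pairs. For any function $\theta$ from fibers to $[0,1]$, summation gives

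$$\mathrm{Var}\sum_i\theta(f_i)\,x_{in}\le\Omega\le K\beta N. \tag{S6}$$

The same bound holds if one neuron is removed. Taking $\theta=1$ and adding standard deviations over cycles yields $\mathrm{sd}(S')\le KL\sqrt{\beta N}$.

*Step 4: the mean.* Let $\bar a_{fn}=\mathbb P(x_{jn}=1\mid f_j=f)$, and let $x'$ denote the indicators $x$ in the network without neuron $j$. A simple path that ends at $j$ has not visited $j$ before. Hence, exactly,

$$1-\bar a_{f'n}=(1-\epsilon I_{f'n})\,\mathbb E\prod_{i\ne j}(1-y_i),\qquad y_i=\frac MN\,x'_{i,n-1}P_n(f_i,f')\le\frac AN.$$

Put $H=\sum y_i$, so that $\mathbb EH\le A^2\epsilon L$. We make three replacements, each with an error of at most $K\beta/N$.

First, the product differs from $e^{-H}$ by at most $\sum y_i^2\le AH/N$. Second, $|\mathbb Ee^{-H}-e^{-\mathbb EH}|\le\frac12\mathrm{Var}\,H$, which Equation S6 controls. Third, $\mathbb EH$ differs from $\sum_f\bar a_{f,n-1}P_n(f,f')$ by at most $A/N$ times the mean number of live simple paths that end in cycle $n-1$ and contain $j$. By symmetry that number is at most $(L/N)A\epsilon NL=A\beta$.

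Thus $\bar a$ satisfies Equation S2 up to an error of $K\beta/N$, and the differences $e_{fn}=|\bar a_{fn}-a_{fn}|$ obey

$$e_{f1}=0,\qquad e_{f'n}\le\frac{K\beta}N+\sum_fe_{f,n-1}P_n(f,f').$$

The column sums of the matrix products are at most $A$, so $e_{fn}\le KL\beta/N$ and $|\mathbb ES'-G|\le K\beta L^2$. Because $\beta L^2\le L\sqrt{\beta N}$, Steps 1, 3, and 4 give Equation S3.

*Step 5: transmissions.* A simple path uses no outgoing pair of its last neuron, which therefore has on average at most $C$ outgoing connections. In a configuration from Step 1 the corresponding mean is at most $L+C$. The mean number of transmissions is thus at most $CA\beta N+(L+C)K\beta L^2\le K\beta N$. ∎

### Computation of the resolution for exponential delays

Assume Equation 6, let $T$ lie in the critical window, and put $\rho=e^{\kappa(T-T_0)}$. Define

$$r_n=\frac1{pM}\sum_fI_{fn},\qquad \alpha_n^\pm=\frac1{pM}\sum_fI_{fn}e^{\pm\kappa\xi_{fn}},\qquad \Pi_{mn}=\prod_{m<k<n}r_k.$$

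Call the indicators *regular* if $|r_1\cdots r_n-1|\le1/2$ for every $n$. This always holds for $p=1$. In general these products form a martingale of mean one and final variance $[1+(1-p)/(pM)]^L-1$. By the maximal inequality, regularity fails with probability at most $K(1-p)L/M$.

We condition on regular indicators, so that $r_n$ and $\Pi_{mn}$ lie in $[1/3,3]$. The entries of $MP_{m+1}\cdots P_n$ are

$$p^{-1}I_{f'n}\,\rho^{n-m}\,\Pi_{mn}\,e^{\kappa(\xi_{f'n}-\xi_{fm})}.$$

The Lemma therefore applies with $A=3p^{-1}e^{1+2\kappa_0w}$ once $K_0$ is large enough. Equation S2 reduces to a recursion for a single number $h_n$, with $h_1=0$:

$$a_{fn}=I_{fn}\big[1-(1-\epsilon)\exp(-e^{\kappa\xi_{fn}}h_n)\big],\qquad h_{n+1}=\frac\rho{pM}\sum_fe^{-\kappa\xi_{fn}}a_{fn}. \tag{S7}$$

Replacing the bracket by its upper bound $\epsilon+e^{\kappa\xi_{fn}}h_n$ gives a linear recursion. Its solution and count are

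$$h_n^0=\epsilon\sum_{m<n}\rho^{n-m}\Pi_{mn}\alpha_m^-,\qquad F=p\epsilon N\Big[\sum_nr_n+\sum_{m<n}\rho^{n-m}\Pi_{mn}\alpha_m^-\alpha_n^+\Big]. \tag{S8}$$

It follows that $0\le h_n\le h_n^0\le K\beta/L$. On this range

$$\frac{\partial a_{fn}}{\partial h_n}=I_{fn}e^{\kappa\xi_{fn}}e^{O(\beta/L)},\qquad \frac{\partial h_{n+1}}{\partial h_n}=\rho r_n\,e^{O(\beta/L)}. \tag{S9}$$

The mean value theorem gives $h_{n+1}=\rho\epsilon\alpha_n^-+\rho r_ne^{O(\beta/L)}h_n$, and hence $h_n=e^{O(\beta)}h_n^0$.

*Dependence on the period.* Let a dot denote differentiation with respect to $\log\rho$. Then $\dot h_{n+1}=h_{n+1}+(\partial h_{n+1}/\partial h_n)\dot h_n$. All terms are nonnegative, so comparison with the linear recursion yields

$$\dot G=e^{O(\beta)}\dot F\ge c\,\beta NL. \tag{S10}$$

*Dependence on the jitter.* The number $h_n$ does not depend on $\xi_{fn}$. With $v=e^{\kappa\xi_{fn}}$, direct differentiation gives

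$$\frac{\partial a_{fn}}{\partial\xi_{fn}}=\kappa I_{fn}v\,h_n^0\,e^{O(\beta)},$$

$$\frac{\partial h_{n+1}}{\partial\xi_{fn}}=-\frac{\kappa\rho I_{fn}}{pMv}\Big[1-(1-\epsilon)(1+vh_n)e^{-vh_n}\Big]=-\frac{\kappa\rho I_{fn}}{pMv}\,\epsilon\,[1+O(\beta)].$$

The last equality uses $h_n^2\le K\beta\epsilon$. The absence of a term linear in $h_n$ is the cancellation seen in Equation 7. For the linear recursion the same formulas hold without the error terms. Propagating them through the later cycles with Equation S9 gives

$$\left|\frac{\partial G}{\partial\xi_{fn}}\right|\le\frac{K|\kappa|\beta N}{ML},\qquad\left|\frac{\partial(G-F)}{\partial\xi_{fn}}\right|\le\frac{K|\kappa|\beta^2N}{ML}.$$

The variance of a function of independent variables is at most the sum of its squared oscillations in the individual variables. There are $ML$ bounded jitters, so

$$\mathrm{sd}(G)\le\frac{K|\kappa|\beta N}{\sqrt{ML}},\qquad\mathrm{sd}(G-F)\le\frac{K|\kappa|\beta^2N}{\sqrt{ML}}. \tag{S11}$$

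Let $\Psi(\log\rho)$ be the mean of $G$ over the jitters. Equations S3, S10, and S11 combine to

$$\mathbb E\big|S-\Psi\big(\kappa(T-T_0)\big)\big|\le K|\kappa|\beta NL\,\Delta,\qquad\Psi'\ge c\,\beta NL\quad\text{on }[-1/L,1/L]. \tag{S12}$$

**Proof of Theorem 2.** Let $\hat T$ be the period in the critical window for which $\Psi(\kappa(\hat T-T_0))$ is closest to $S$. Equation S12 gives Equation 10, and the Lemma bounds the transmissions.

Now take the stated limit and put $\gamma=\mathbb E\cosh\kappa\xi=\mathbb E\alpha_n^\pm$. By Equations S3 and S11, $S-\Psi(\log\rho)$ differs from $F-\mathbb EF$ by $o(\beta N/\sqrt{ML})$ in probability.

Expand the double sum in Equation S8 in the variables $\alpha_n^\pm-\gamma$. The quadratic terms are orthogonal and have total variance $O(L^2/M^2)$. Because $\rho^L\to1$, the linear terms equal

$$\frac\gamma M\sum_{f,n}\big[(L-1)(\cosh\kappa\xi_{fn}-\gamma)+(2n-L-1)\sinh\kappa\xi_{fn}\big]$$

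up to a centered error of variance $o(L^3/M)$. By the symmetry of the jitter, this sum has variance

$$[1+o(1)]\,\frac{\gamma^2L^3}M\Big[\mathrm{Var}(\cosh\kappa\xi)+\tfrac13\mathbb E\sinh^2\kappa\xi\Big].$$

Its terms are independent and of size $O(L/M)$, so Lindeberg's theorem shows that it is asymptotically Gaussian.

Equation 10 implies that $L(\hat T-T_0)\to0$ in probability. With probability tending to one, $\hat T$ is thus interior to the window and solves $\Psi(\kappa(\hat T-T_0))=S$. Between $T$ and $\hat T$, Equations S8 and S10 give $\Psi'=[1+o(1)]\,\epsilon N\gamma^2L^3/6$. Dividing the fluctuation of $S$ by $\kappa\Psi'$ yields the variance $12s_\kappa^2/(ML^3)$. ∎

**Proof of Theorem 3.** At fixed $\rho$, reversing the sign of $\kappa$ in Equation S7 is equivalent to reversing all jitters. Given regular indicators, the two networks therefore have the same function $\Psi$. The difference

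$$\Psi\big(\kappa(T-T_0)\big)-\Psi\big(-\kappa(T-T_0)\big)$$

has the sign of $T-T_0$ and a magnitude of at least $c\kappa\beta NL|T-T_0|$. By Equation S12 and Markov's inequality, $S_+-S_-$ fails to have this sign with probability at most $K\Delta/|T-T_0|$. Adding the probability of irregular indicators gives Equation 12. ∎

### Computation of the resolution for other delay distributions

Let $M=p=1$. At fixed $L$ the Lemma applies with $A=\max(1,\sup B)^L$ and gives $\mathbb E|S-G|=O(\sqrt{N\epsilon})$. Equation S2 gives $G/(N\epsilon)\to\Phi$ as $\epsilon\to0$. This establishes the limit in Equation 13. In what follows, constants may depend on $B$ and $T$.

**Proof of Theorem 4.** Write $\Phi=\sum_nZ_n$, with $Z_1=1$ and

$$Z_n=1+B(T+\xi_n-\xi_{n-1})\,Z_{n-1}.$$

The operator $(\mathcal Bv)(x)=\mathbb E[B(T+\xi-x)v(\xi)]$ on continuous functions on $[-w,w]$ has a positive continuous kernel with respect to the law of $\xi$. By the Perron–Jentzsch theorem [20], there are $\Lambda>0$ and a positive continuous $\chi$ such that $\mathcal B\chi=\Lambda\chi$ and $\Lambda^{-k}\mathcal B^k1\to\chi$ uniformly. Put

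$$U_r=\sum_{k=0}^r\mathcal B^k1,\qquad z_r=\sum_{k=0}^r\Lambda^k.$$

Given $\xi_1,\dots,\xi_n$, the mean of $\Phi$ is $\sum_{k<n}Z_k+Z_nU_{L-n}(\xi_n)$ plus a constant. Decomposing $\Phi$ into martingale differences, in the manner of Gordin [21], gives

$$\mathrm{Var}\,\Phi=\sum_{n=1}^Lv_n,\qquad v_n=\mathbb E\,\mathrm{Var}\big[Z_nU_{L-n}(\xi_n)\mid\xi_1,\dots,\xi_{n-1}\big]. \tag{S13}$$

*Cases 1 and 2.* Here $\Phi=\sum_{m\le n}\rho^{n-m}e^{\kappa(\xi_n-\xi_m)}$ with $\kappa\ne0$, and

$$\frac{d\,\mathbb E\Phi}{dT}=\kappa\gamma^2\sum_{r=1}^{L-1}r(L-r)\rho^r.$$

For $\rho=1$ the derivative has order $L^3$. The terms of $\Phi$ are bounded, and terms with disjoint indices are independent, so $\mathrm{Var}\,\Phi=O(L^3)$. The Cramér–Rao bound from Equation S1 supplies the matching lower bound on the threshold.

For $\rho>1$ the derivative has order $L\rho^L$, and $\Phi\le K\rho^L$. Because $U_{L-1}(x)=1+\gamma e^{-\kappa x}\sum_{k=1}^{L-1}\rho^k$, we also have $v_1\ge c\rho^{2L}$. The threshold therefore has order $1/L$.

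*Case 3.* Since $|B'|\le KB$,

$$\left|\frac{d\,\mathbb E\Phi}{dT}\right|\le K\sum_{m<n}(n-m)\Lambda^{n-m}=K\Lambda\sum_{n=2}^Lz_{n-2}\,z_{L-n}. \tag{S14}$$

It suffices to show that, for some fixed $n_0$,

$$v_n\ge c\,z_{n-2}^2\,z_{L-n}^2\qquad\text{whenever }n_0\le n\le L-n_0. \tag{S15}$$

Indeed, consecutive terms in the last sum of Equation S14 have bounded ratios, so omitting its first and last $n_0$ terms changes it by at most a constant factor. The Cauchy–Schwarz inequality then gives $|d\,\mathbb E\Phi/dT|\le K\sqrt{L\,\mathrm{Var}\,\Phi}$, as required.

Suppose first that $\Lambda\ge1$. Then $z_r\to\infty$ and $U_r/z_r\to\chi$ uniformly. Let $\omega(x)$ be the standard deviation of $B(T+\xi-x)\chi(\xi)$, a continuous function of $x$. If $\omega$ vanished identically, we would have

$$B(T+y-x)=\Lambda\,\chi(x)/\chi(y)\qquad\text{for all }x,y\in[-w,w].$$

The derivative $(\log B)'(T+y-x)$ would then depend on neither $x$ nor $y$. This would give $B(x)=\Lambda e^{\kappa(x-T)}$, which is case 1 or 2. Hence $\mathbb E\,\omega(\xi)>0$.

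As $L-n\to\infty$, the conditional standard deviation in Equation S13, divided by $z_{L-n}$, is at least $Z_{n-1}[\omega(\xi_{n-1})-o(1)]-K$. Moreover

$$c\,z_{n-2}\le\mathbb E[Z_{n-1}\mid\xi_{n-1}]\le K z_{n-2},$$

because $B$ is bounded above and below. Taking expectations and using Jensen's inequality gives Equation S15.

Suppose now that $\Lambda<1$. Then $z_r$ is bounded and $U_r$ converges uniformly to a continuous $U\ge1$. Extend the jitters to all integer indices. The recursion for $Z_n$, started ever earlier, increases to an integrable stationary solution, which we again denote by $Z_n$. By Fatou's lemma, Equation S15 holds provided that

$$\mathbb E\,\mathrm{Var}\big[Z_0U(\xi_0)\mid\xi_{-1},\xi_{-2},\dots\big]>0.$$

Assume that this quantity vanishes. For almost every value $(x,Z)$ of $(\xi_{-1},Z_{-1})$, the function

$$y\mapsto\big[1+Z\,B(T+y-x)\big]\,U(y) \tag{S16}$$

is then constant. The function $U$ cannot be constant, for otherwise $B$ would be. Two different values of $Z$ cannot make Equation S16 constant at the same $x$, because subtraction would make $B(T+y-x)U(y)$, and then $U$, constant. Hence $Z_{-1}=\theta(\xi_{-1})$ for some function $\theta$, and by stationarity $Z_0=\theta(\xi_0)$.

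Our assumption now says that $\theta U$ is almost everywhere constant, so we may take $\theta$ to be continuous. The recursion gives $\theta(y)=1+B(T+y-x)\theta(x)$ for all $x$ and $y$. Setting $y=x$ shows that $\theta$ is constant, and so is $U$. This contradiction proves Equation S15. ∎
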